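# Population Sharpness in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The sharpness of a neural network, the largest eigenvalue of its loss Hessian, is the usual yardstick for the learning rate. For Kaiming-initialized ReLU networks, Iyer, Hanin and Rolnick bounded the expected sharpness on a training set by a multiple of depth × width. We ask how sharp the *population* loss is, and find a different exponent. At any fixed ratio of width $n$ to depth $L$, the expected population sharpness at initialization is of order $(nL)^{3/2}$. The value returned by automatic differentiation remains $O(nL)$, however large the sample. More generally, for large $L=O(n)$, the population Hessian has expected Frobenius norm of order $nL^2$ and expected spectral norm at least of order $n^{1/2}L^{5/2}$. The extra curvature comes from the ReLU kinks, amplified by the collapse of angles between inputs. The results cover squared and logistic loss and bounded, compactly supported input densities.

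## 1 Introduction

Learning rates are routinely compared with $2/\lambda_1$, where $\lambda_1$ is the sharpness of the loss. Iyer et al. (2023) make this comparison at initialization, growing fully-connected ReLU networks at a fixed ratio of width to depth. They observe that $\lambda_1$ follows a power law in depth × width, and they prove $\mathbb E|\lambda_1|=O(\text{depth}\times\text{width})$ by estimating the Frobenius norm of the Hessian.

Both their measurements and their theorem concern a finite sample, on which almost surely no pre-activation is zero. The second derivative of the ReLU therefore plays no role. A continuous data distribution does meet the kinks, and they contribute to the Hessian of the population loss. As the sample grows, the training loss and its gradient converge to their population versions, but the Hessian need not.

We ask whether this missing curvature changes the scaling law for sharpness. Our contributions are the following:

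- We show that the population Hessian has Frobenius norm of order width × depth². This exceeds the bound for the sample Hessian by a factor of the depth.
- We show that once depth ≫ width$^{1/3}$, the sample Hessian underestimates the expected spectral norm by an unbounded factor, at every sample size.
- At fixed width/depth, we prove matching upper and lower bounds for the population sharpness:
$$\ln \mathbb E[\lambda_1]=\tfrac32\ln(\text{depth}\times\text{width})+O(1).$$
Negative eigenvalues of the same order also occur.

All of our estimates hold at finite width. They are stated in §4 and proved in Appendix A.

## 2 Related Work

Karakida et al. (2019) obtain the scale depth × width for the top eigenvalue of the Fisher information by mean-field methods. Jacot et al. (2020) describe the Hessian of wide networks with smooth activations at fixed depth. Hanin and Nica (2020a,b) analyze Jacobians and the tangent kernel of ReLU networks whose depth is proportional to their width.

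It is known that kinks carry curvature. Safran and Shamir (2018) work with the exact population Hessian for one hidden layer and Gaussian inputs. Dauphin et al. (2024) point out that automatic differentiation drops the delta function in the second derivative of the ReLU, and show experimentally that this affects gradient penalties. Duersch et al. (2024) model the resulting gradient jumps as independent random variables. To our knowledge, the size of the omitted term as a function of depth and width has not been determined.

We borrow several tools. Coarea and Kac–Rice formulas were applied to the kinks of random networks by Hanin and Rolnick (2019) and by Özkan and Hirsch (2026). The collapse of angles with depth is studied by Hayou et al. (2019) and Buchanan et al. (2021), and the decorrelation of gradients by Balduzzi et al. (2017). The Gaussian integral in Lemma 2(i) is standard (Cho and Saul, 2009; Hand and Voroninski, 2018). Our lower bound uses the Maurey–Pisier rotation argument (Pisier, 1986).

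The closest result is Theorem 1 of Iyer et al. (2023), which gives the order $n^2L^2$ for the mean squared Frobenius norm of the sample Hessian. We confirm the corresponding upper bound on the norm uniformly over $L=O(n)$, and show that it fails for the loss that the sample approximates.

## 3 Preliminaries

### 3.1 Networks, Data and Loss

Let $\sigma(z)=\max(z,0)$. A network of depth $L$ and width $n$ maps $h^0=x\in\mathbb R^d$ to
$$z^\ell=W^\ell h^{\ell-1},\quad h^\ell=\sigma(z^\ell)\in\mathbb R^n\quad(1\le \ell\le L),\qquad f(x)=W^{L+1}h^L\in\mathbb R .$$
The weights are independent centered Gaussians of variance $2/\text{fan-in}$.

We fix $d\ge3$ and an input law $\mu$ with a bounded density supported in a compact subset of $\mathbb R^d\setminus\{0\}$. Labels $Y$ are bounded, with conditional mean $y(x)$. The loss is $\Psi(f)-Yf$, where $\Psi$ is even and $C^2$ with $0<\Psi''\le1$. Taking $\Psi(f)=f^2/2$ gives the squared loss up to a constant. Taking $\Psi(f)=\ln(2\cosh(f/2))$ and $Y=\pm\frac12$ gives the logistic loss. The population loss is
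$$R(W)=\int\big(\Psi(f(x))-y(x)f(x)\big)\,d\mu(x).$$

### 3.2 Two Hessians

The *sample Hessian* $\widehat H$ is the Hessian of the average loss on a finite sample drawn independently of the weights. It exists almost surely and is what automatic differentiation computes.

The *population Hessian* $H$ is defined by
$$R(W+v)=R(W)+\langle\nabla R(W),v\rangle+\tfrac12v^\top Hv+o(|v|^2).$$
This expansion exists for almost every $W$. Differences of convex functions are closed under sums, products, maxima and composition with $C^2$ functions (Hartman, 1959). Applying this jointly in $(x,W)$ and integrating over $x$ shows that $R$ is such a difference. Alexandrov's theorem then gives the expansion almost everywhere. It also identifies $H$ as the density of the absolutely continuous part of the distributional Hessian of $R$ (Evans and Gariepy, 2015, §6.4).

We write $\lambda_1$ and $\lambda_{\min}$ for the largest and smallest eigenvalues, $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_{\rm op}$ for the operator norm.

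## 4 Estimates for the Population Hessian at Initialization

We first state the main consequence of our theorem informally.

**Corollary 1 (Informal).** *At a fixed ratio of width to depth, the expected sharpness at initialization is $O(\text{depth}\times\text{width})$ for every training set size, but $\Theta\big((\text{depth}\times\text{width})^{3/2}\big)$ for the population loss.*

### 4.1 Formal Statements

**Theorem 1.** *Fix $\tau\ge1$. There are $c,C,L_0>0$, depending only on $\tau$, the data distribution and $\Psi$, such that the following hold for $L_0\le L\le\tau n$.*

*(a) For every sample size, $\mathbb E|\widehat H|\le CnL$.*

*(b) We have $\mathbb E|H|\le CnL^2$. With probability at least $c$,*
$$|H|\ge c\,nL^2\qquad\text{and}\qquad\|H\|_{\rm op}\ge c\,n^{1/2}L^{5/2}.$$

*(c) If also $n\le\tau L$, then each of the events*
$$\lambda_1(H)\ge c\,(nL)^{3/2},\qquad \lambda_{\min}(H)\le-c\,(nL)^{3/2}$$
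*has probability at least $c$.*

The lower bounds are proved for the block of $H$ belonging to layers $2,\dots,L$. They therefore persist if the input layer is frozen, or is given a smaller learning rate as in Iyer et al. (2023).

**Corollary 2 (Precise Statement of Corollary 1).** *If $L\ge L_0$ and $\tau^{-1}\le n/L\le\tau$, then, after adjusting $c$ and $C$,*
$$\mathbb E\,\lambda_1(\widehat H)\le CnL,\qquad c\,(nL)^{3/2}\le\mathbb E\,\lambda_1(H)\le C(nL)^{3/2}.$$

*Proof.* Eigenvalues are bounded by the Frobenius norm, and here $nL^2\asymp(nL)^{3/2}$. This gives both upper bounds. Since $R$ is convex in $W^{L+1}$, we have $\lambda_1(H)\ge0$, so (c) gives the lower bound. ∎

### 4.2 Proof Outline for Theorem 1

1. Up to an error $O(nL)$, the matrix $H$ is a sum $K$ of one term per neuron (Lemma 4). The size of each term is roughly $\sqrt n\,L$ times the density at zero of that neuron's pre-activation over the data.
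2. Inputs in deep layers make angles of order $1/L$, so this density has mean square of order $L$. The $nL$ diagonal terms of $\mathbb E|K|^2$ thus contribute $O(n^2L^4)$. Two reflections of the weights show that the cross terms contribute no more (Proposition 5).
3. Weight noise of relative size $L^{-3/2}$ changes the gradient by a constant fraction of its length. The change survives averaging over the data, and it survives multiplication by a matrix of effective rank about $n/L$ (Lemma 6 and Proposition 7).
4. A gradient that changes this quickly forces a large Hessian. One more reflection shows that the positive and negative curvature nearly balance, so both are large (§A.5).

## 5 Conclusion

At fixed width/depth, the initial sharpness of the population loss of a ReLU network scales as $(\text{depth}\times\text{width})^{3/2}$. Automatic differentiation detects a vanishing fraction of it in expectation. The underlying instability is present in the training loss too: Proposition 7 does not use the density of $\mu$, and holds for any finite sample.

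Several limitations remain. Our lower bounds hold in expectation and with constant probability; we have not shown that the probability tends to one. For $L\ll n$ we determine the order of the Frobenius norm, but not that of the spectral norm, which we conjecture is $nL+n^{1/2}L^{5/2}$ up to logarithms. We have not tracked constants or run experiments, so we do not claim that the kinks dominate at the depths, at most 30, tested by Iyer et al. (2023). Finally, our result does not explain their measured exponent of about $0.7$ for the maximal initial learning rate. It does show that replacing sample sharpness by population sharpness in the rule $2/\lambda_1$ moves the asymptotic prediction further from that value.

## A Proof of Theorem 1

### A.1 Setup and Preparatory Lemmas

Write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Constants may depend on $p$, and only finitely many values of $p$ are used. Throughout, $L$ is large, and hence so is $n$.

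Set $h^0=\sqrt{n/d}\,x$ and rescale $W^1$ inversely. Then all weights have variance $2/n$, and $|h^0|\asymp\sqrt n$. The original Hessians are recovered by multiplying first-layer rows and columns by $\sqrt{d/n}\le1$, so upper bounds transfer. We prove lower bounds for the unaffected block of layers $2,\dots,L$, marked by a subscript $\circ$. They pass to $H$ by interlacing.

Let $\mathcal F_\ell$ be generated by $W^1,\dots,W^\ell$, and put
$$D^\ell=\operatorname{diag}(\mathbf 1_{z^\ell>0}),\qquad J_\ell^m=D^mW^m\cdots D^{\ell+1}W^{\ell+1},\qquad b^\ell=(W^{L+1}J_\ell^L)^\top,$$
with $J_\ell^\ell$ the identity. The residual $r=\Psi'(f)-y$ satisfies $|r|\le|f|+C$. We use the following notation.

- A neuron $a=(\ell,i)$ has pre-activation $z_a$, incoming row $W_a$, and backward coefficient $b_a=b^\ell_i$.
- $\nabla_I$ differentiates in the weights of a set $I$ of layers.
- Primes refer to a second input $x'$, and $\theta_\ell$ is the angle between $h^\ell$ and $h'^\ell$.
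- For a vector $q$ in layer $\ell$, $q^\perp$ is its component orthogonal to $h^\ell$.

If $h^\ell=0$, then $D^\ell=0$ and every vector propagated through that layer vanishes. We then give $h^\ell$ an arbitrary fixed direction, so that angles are always defined.

Layer $\ell$ is *regular* at $x$ if $h^{\ell-1}\neq0$ and the vector $\zeta=\sqrt{n/2}\,z^\ell/|h^{\ell-1}|$ has $|\zeta|^2\le2n$ and at least $n/4$ coordinates above $1/2$. Let $\chi_\ell$ indicate that layers $1,\dots,\ell$ are regular, and let $\chi=\chi_L$.

To *pin* $a$ at $x$ means to replace $W_a$ by its projection onto $h^{\ell-1}(x)^\perp$, so that $z_a(x)=0$. A *pinned law* imposes at most two such constraints. If both concern the same row, we project onto the intersection of the two hyperplanes.

We need two facts about an unpinned layer with nonzero input $h$, which maps $q$ to $q_+=DWq$. First, flipping the signs of rows shows that the $D_{ii}$ are independent Bernoulli$(1/2)$ variables, independent of all products $(Wq)_i(Wq')_i$ (Hanin and Nica, 2020a). Second, $Wq^\perp$ is independent of $Wh$, so
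$$\big(|q_+^\perp|,\ |h_+|\big)\overset{d}{=}\sqrt{2/n}\,\big(|q^\perp|\,\Gamma_{N-1},\ |h|\,\Gamma_N\big).\tag{1}$$
Here $N\sim{\rm Bin}(n,1/2)$, and the $\Gamma_k$ are independent lengths of standard Gaussian vectors in $\mathbb R^k$, with $\Gamma_k=0$ for $k\le0$.

**Lemma 1.** *The following hold under the original law and under every pinned law.*

*(i) Conditionally on $\mathcal F_\ell$, for fixed $q$,*
$$\|J_\ell^mq\|_p\le C|q|,\qquad \|\langle b^\ell,q\rangle\|_p\le C|q|/\sqrt n,$$
*and, for $\ell\geq1$, $\big\|\,\|J_\ell^m\|_{\rm op}\big\|_p\le C\sqrt{m-\ell+1}$.*

*(ii) $\mathbb P(\chi=0)\le e^{-cn}$, $\ \|h^\ell\|_p\le C\sqrt n$, and $\|\chi_\ell/|h^\ell|\|_p\le C/\sqrt n$.*

*(iii) If $I$ has at most $k$ layers, then $\|\nabla_Ih^\ell\|_p\le Cn\sqrt k$ and $\|\nabla_Iz_a\|_p+\|\nabla_If\|_p\le C\sqrt{nk}$. If $I\cap[1,\ell]\subset(\ell-2k,\ell]$, then $\big\|\,\|\nabla_Ih^\ell\|_{\rm op}\big\|_p\le C\sqrt n\,k$.*

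*Proof.* (i) An unpinned layer with nonzero input multiplies $|q|^2$ by $X=\frac2n\sum_i\varepsilon_ig_i^2$, with independent Bernoulli $\varepsilon_i$ and standard Gaussian $g_i$. For $k\le n/8$,
$$\mathbb EX^k\le\mathbb Ee^{k(X-1)}\le e^{Ck^2/n}.$$
In a pinned layer, $|DWq|\le|Wq|$ gives the bound $C^k$ instead. Hence $\mathbb E|J_\ell^mq|^{2k}\le C^ke^{Ck^2(m-\ell)/n}|q|^{2k}$, which proves the first two estimates.

For $u$ uniform on the unit sphere of $\mathbb R^n$, we have $\mathbb Eu_1^{2k}\ge(k/2en)^k$. Averaging over $q=u$ therefore gives
$$\big\|\,\|J_\ell^m\|_{\rm op}^2\big\|_k\le C(n/k)\,e^{Ck(m-\ell)/n}.$$
For $m>\ell$, take $k=\lceil p+n/(16(m-\ell))\rceil$.

(ii) A standard Gaussian exceeds $1/2$ with probability above $0.3$. Chernoff's bound and a union bound over layers give the first claim. The second follows from $h^\ell=J_0^\ell h^0$.

A regular layer multiplies $|h|^2$ by some $X\ge1/8$. On that range, $X^{-p/2}\le1-\frac p2(X-1)+C(X-1)^2$, and for large $C$ the right side is nonnegative everywhere. So each unpinned layer contributes a factor at most $1+C/n$ to the negative moment. Each pinned layer contributes at most $8^{p/2}$.

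(iii) Apply (i) and (ii) to the trace and the operator norm of
$$\nabla_Ih^\ell(\nabla_Ih^\ell)^\top=\sum_{m\in I,\,m\le\ell}|h^{m-1}|^2J_m^\ell D^m(J_m^\ell)^\top.$$
Then use $|\nabla_Iz_a|^2\le|h^{\ell-1}|^2+|W_a\nabla_Ih^{\ell-1}|^2$, and likewise for $f$. ∎

Given $\mathcal F_j$, the layers above $j$ form a fresh network with input $h^j$. Lemma 1 therefore also holds conditionally, with the powers of $|h^j|/\sqrt n$ dictated by homogeneity.

**Lemma 2.** *Apply one layer $W$ to nonzero vectors $u,u'$ at angle $\phi$. Let $h,h'$ be the outputs, $\theta$ their angle, and $D,D'$ the masks.*

*(i) For all $q,q'$,*
$$\mathbb E|DWq-D'Wq'|^2=|q-q'|^2+q^\top Mq'.$$
*The symmetric matrix $M$ satisfies $c\phi\,\Pi\preceq M\preceq C\phi\,{\rm Id}$, where $\Pi$ projects onto $u^\perp$. Also $u^\top Mu'=-\frac2\pi|u||u'|(\sin\phi-\phi\cos\phi)$.*

*(ii) Let $0<\phi<\pi$. Put $V=\sin\phi/\sin\theta$ if the layer is regular for both inputs, and $V=0$ otherwise. Then $\|V\|_p\le C$, even if one row is pinned at $u$. Without pinning, $\|V\|_2\le1+C\phi+C/n$ for $\phi\le\pi/2$.*

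*(iii) If row $i$ is pinned at $u$ and $P$ projects onto ${\rm span}(h,h')$, then $\|Pe_i\|_p\le C/\sqrt n$.*

*Proof.* (i) Expanding the square gives $M=4\,\mathbb E[\mathbf 1_{g\cdot u>0\ge g\cdot u'}\,gg^\top]$ for a standard Gaussian vector $g$. Polar coordinates show that $\frac\pi2M$ has three eigenvalues: $\phi-\sin\phi$ on the bisector of $u,u'$, $\phi+\sin\phi$ on the perpendicular direction in their plane, and $\phi$ off the plane. The claims follow because the bisector makes angle $\phi/2$ with $u$ and $u'$, and $\phi-\sin\phi\ge c\phi^3$.

(ii) Normalize so that $h=\sigma(\zeta)$ and $h'=\sigma(\zeta')$, with $\zeta'=\zeta\cos\phi+\eta\sin\phi$. Here $\zeta,\eta$ are independent standard Gaussian vectors, except that a pinned coordinate of $\zeta$ is zero.

Suppose $V>v\ge8$, so that $\sin\theta<1/8$. Fewer than $n/8$ coordinates can have $\zeta_i>1/2$ and $\zeta_i'\le0$, since otherwise $\sin^2\theta\ge(n/32)/(2n)$. So both vectors are positive on some set $S$ of $\lfloor n/9\rfloor$ unpinned coordinates. Then
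$$\sqrt{2n}\,\sin\theta\ge{\rm dist}(h',\mathbb Rh)\ge\sin\phi\ {\rm dist}(\eta_S,\mathbb R\zeta_S).$$
For fixed $S$, the last distance has the law of $\Gamma_{|S|-1}$. A union bound gives, for $v\ge C$,
$$\mathbb P(V>v)\le2^n\,\mathbb P\big(\Gamma_{\lfloor n/9\rfloor-1}\le\sqrt{2n}/v\big)\le(C/v)^{n/10}.$$
Thus $\|V\|_p\le C$.

For the finer bound, keep only the coordinates with $\zeta_i,\zeta_i'>0$ in the Gram matrix of $h,h'$. This gives
$$V^2\le F(X):=\frac{X_1X_2}{\det X_3},\qquad X=\frac2n\sum_i\Big(h_i^2,\ h_i'^2,\ \mathbf 1_{\zeta_i,\zeta_i'>0}\,(\zeta_i,\eta_i)^{\otimes2}\Big).$$
We have $\mathbb EX_1=\mathbb EX_2=1$. The eigenvalues of $\mathbb EX_3$ are $1-(\phi\pm\sin\phi)/\pi\ge\frac12-\frac1\pi$. Hence $F(\mathbb EX)\le1+C\phi$.

On $\{|X-\mathbb EX|\le c\}$, the value $F(X)$ is at most its linearization at $\mathbb EX$ plus $C|X-\mathbb EX|^2$. For large $C$ this majorant is nonnegative everywhere, and its mean is at most $1+C\phi+C/n$. The complementary event has probability $O(n^{-2})$. Since $\|V\|_4\le C$, it contributes $O(1/n)$ to $\mathbb EV^2$.

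(iii) If $\sin\phi=0$, then $h_i=h_i'=0$ and $Pe_i=0$. Otherwise $h_i=0$, and on the regular event
$$|Pe_i|=\frac{h_i'}{|h'|\sin\theta}\le\frac{4V|\eta_i|}{\sqrt n}.$$
The remaining event has probability at most $e^{-cn}$, and $|Pe_i|\le1$ always. ∎

**Lemma 3.** *Under the original law, for $1\le\ell\le L$,*
$$\|\chi_\ell\chi_\ell'/\sin\theta_\ell\|_2\le C(\ell+1/\sin\theta_0),\qquad \mathbb E\,\theta_\ell\le C/\ell.$$

*Proof.* Use $\|V\|_2\le C$ in the first layer. Afterwards activations are nonnegative, so $\theta_\ell\le\pi/2$. By Lemma 2(ii), each further layer takes the first norm from $\alpha$ to at most $(1+C/n)\alpha+C$. This proves the first bound.

For the second, let $Z_\ell=\mathbb E[|h^\ell||h'^\ell|(1-\cos\theta_\ell)]$. By conditional Cauchy–Schwarz, $\mathbb E|h^\ell||h'^\ell|$ is nonincreasing, and hence at most $Cn$. Lemma 2(i) with $(q,q')=(u,u')$ and Hölder's inequality give
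$$Z_{\ell+1}\le Z_\ell-c\,\mathbb E\big[|h^\ell||h'^\ell|\,\theta_\ell^3\big]\le Z_\ell-cZ_\ell^{3/2}/\sqrt n.$$
So $Z_\ell\le Cn/\ell^2$. Cauchy–Schwarz and Lemma 1(ii) finish the proof. ∎

### A.2 Reducing $H$ to a Sum over Kinks

As usual, $\delta(z_a)$ denotes surface measure on $\{z_a=0,\ h^{\ell-1}\ne0\}$, divided by the length of the gradient of $z_a$ in the variables of integration. Define
$$K=\sum_a\int\delta(z_a)\,\chi\,r\,b_a\,\nabla z_a\nabla z_a^\top\,d\mu(x),\qquad p_a=\frac{\sqrt{n/4\pi}}{|h^{\ell-1}|},$$
with $p_a=0$ if $h^{\ell-1}=0$. Thus $p_a$ is the density of $z_a$ at zero given $\mathcal F_{\ell-1}$.

Let $\mathbb E^a$ denote expectation with $a$ pinned at $x$. Let $\mathbb E^{a,a'}$ also pin $a'$ at $x'$. For nonnegative or integrable $F$, we have the Kac–Rice formulas
$$\mathbb E\int\delta(z_a)\chi F\,d\mu=\int\mathbb E^a[p_a\chi F]\,d\mu,\tag{2}$$
$$\mathbb E\iint\delta(z_a)\delta(z'_{a'})\chi\chi'F\,d\mu\,d\mu=\iint\mathbb E^{a,a'}[p_{aa'}\chi\chi'F]\,d\mu\,d\mu.\tag{3}$$
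Here $p_{aa'}=p_ap'_{a'}$ for $a\ne a'$, and $p_{aa}=p_ap_a'/\sin\theta_{\ell-1}$.

To justify them, note that the constraints are piecewise polynomial in inputs and weights jointly. The two sides are the two iterated forms of the coarea formula on the joint zero set. They agree provided the constraints are nondegenerate in the inputs and in the weights, almost everywhere for both measures.

A regular layer has at least $d$ unpinned active rows. So, pinned or not, the linear maps $x\mapsto h^{\ell-1}$ of all regular activation patterns are almost surely injective, and $\nabla_xz_a\ne0$ almost surely on $\{\chi=1\}$. Degeneracy in the weights requires $a=a'$ and $h^{\ell-1}\parallel h'^{\ell-1}$. For given $x$, injectivity confines such $x'$ to finitely many lines. These have zero $(d-1)$-dimensional measure because $d\ge3$.

**Lemma 4.** *Theorem 1(a) holds. The distributional Hessian of $R$ equals $(\bar H+K)\,dW+\nu$, where $\|\bar H\|_p\le CnL$ and $\int\varphi\,d|\nu|\le e^{-cn}$, with $\varphi$ the Gaussian density of the weights. In particular,*
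$$\mathbb E|H-K|\le CnL.\tag{4}$$

*Proof.* Fix $x$. Away from the kinks, the Hessian of the loss is $\Psi''(f)\nabla f\nabla f^\top+r\nabla^2f$. The diagonal blocks of $\nabla^2f$ vanish. For $\ell<m$, the $(\ell,m)$ block has norm
$$|h^{\ell-1}|\,|J_\ell^{m-1}D^\ell|\,|D^mb^m|,$$
with the last factor replaced by $1$ when $m=L+1$. By Lemma 1 this is $O(n)$ in $L^p$, so the whole matrix is $O(nL)$ in $L^p$. Averaging over a sample proves (a). Averaging over $\mu$ defines $\bar H$.

For fixed $x$, the function $f$ is continuous and piecewise polynomial in $W$. Outside a semialgebraic set of codimension two, each nonsmooth point involves exactly one neuron $a$ with nonzero input and $z_a=0$. Near such a point, $f$ is a polynomial in $W$ and $\sigma(z_a)$. The singular part of the Hessian of the loss at $x$ is therefore
$$\sum_a\delta(z_a)\,r\,b_a\nabla z_a\nabla z_a^\top.$$
If $h^\ell=0$, we read $b_a$ as the output of the upper layers on the input $e_i$. It obeys the same moment bounds.

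Integrate over $x$. By (2), the part with $\chi=1$ is $K\,dW$. Call the rest $\nu$. Then
$$\int\varphi\,d|\nu|\le\sum_a\int\mathbb E^a\big[p_a|\nabla z_a|^2\,|r|\,|b_a|\,(1-\chi)\big]\,d\mu.$$
By Hölder's inequality and Lemma 1, it suffices to bound $\|p_a\nabla z_a\|_{3/2}$ by a power of $n$. Since the pinned row is orthogonal to $h^{\ell-1}$,
$$\frac{|\nabla z_a|}{|h^{\ell-1}|}\le1+|W_a|\sum_{m<\ell}\sum_{j=1}^n|h^{m-1}|\frac{|(J_m^{\ell-1}D^me_j)^\perp|}{|h^{\ell-1}|}.$$

Follow one summand through the layers, setting it to zero if the activations vanish. It starts in layer $m$ at a value at most $\mathbf 1_{N\ge2}\sqrt{n/2}/\Gamma_N$, whose $L^{3/2}$ norm is $O(\sqrt n)$. By (1), each later layer multiplies it by an independent copy of $\mathbf 1_{N\ge2}\Gamma_{N-1}/\Gamma_N$. Given $N$, the moment of order $3/2$ of this factor is finite for $N=2$, and at most $((N-1)/(N-2))^{3/4}$ for $N\ge3$. Averaging over $N$ gives at most $1+C/n$, so the product over all layers is bounded. This is the required polynomial bound.

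Finally, (4) follows from the description of $H$ in §3.2. ∎

### A.3 The Upper Bound

Let $P$ project onto ${\rm span}(h^\ell,h'^\ell)$. Call a multilinear form on layer $\ell$ *invariant* if it is unchanged when all its arguments are transformed by an orthogonal map $Q$ that fixes $h^\ell$ and $h'^\ell$. The conditional expectations below are invariant for the following reason. Given $\mathcal F_\ell$, the substitution $W^{\ell+1}\mapsto W^{\ell+1}Q$ preserves the pinned law and both forward passes.

If $T$ is invariant with $1+j$ arguments, where $j\in\{1,2\}$, then
$$|T(e_i,q,\dots,q)|\le C\|T\|_{\rm op}\,|q|^{j-1}\big(|Pe_i||q|+|q_i|\big).\tag{5}$$
This is trivial if $Pe_i=e_i$. Otherwise let $u$ be the unit vector along $e_i-Pe_i$, and let $q_0=q-\langle u,q\rangle u$. Reflection in $u^\perp$ shows that $T(u,q_0,\dots,q_0)=0$. Now use $|e_i-u|\le2|Pe_i|$ and $|q-q_0|\le|q_i|+2|Pe_i||q|$.

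We apply (5) with $a=(\ell,i)$ pinned at $x$ and
$$q_a=\nabla_Ih'^\ell\,\nabla_Iz_a,\qquad I\cap[1,\ell]\subset(\ell-2k,\ell],\quad k\le L.$$
Lemma 1(iii) gives $\|q_a\|_p\le Cnk^{3/2}$. It also gives $\|(q_a)_i\|_p\le Cnk$, since $|(q_a)_i|\le|\nabla_Iz_a'||\nabla_Iz_a|$. Combine these with Lemma 2(iii) and $k\le\tau n$. Every $\mathcal F_\ell$-measurable invariant trilinear form $U$ then satisfies
$$\mathbb E^a|U(e_i,q_a,q_a)|\le Cn^2k^{5/2}\,\big\|\,\|U\|_{\rm op}\big\|_2.\tag{6}$$

**Proposition 5.** $\mathbb E|K|^2\le Cn^2L^4$.

*Proof.* By (3), $\mathbb E|K|^2=\sum_{a,a'}\iint S_{aa'}\,d\mu\,d\mu$, where
$$S_{aa'}=\mathbb E^{a,a'}\big[p_{aa'}\chi\chi'\,rr'\,b_ab'_{a'}\,\langle\nabla z_a,\nabla z'_{a'}\rangle^2\big].$$
Write $a=(\ell,i)$ and $a'=(\ell',i')$. There are three cases.

*The same neuron.* Hölder's inequality and Lemmas 1 and 3 give
$$|S_{aa}|\le C(L+1/\sin\theta_0)\,n^{-1}(nL)^2.$$
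Lemma 3 applies because the layers below $\ell$ are unpinned. The integral of $1/\sin\theta_0$ is finite, since $d\ge3$ and $\mu$ has a bounded, compactly supported density. These $nL$ terms total $O(n^2L^4)$.

*Different neurons in the same layer.* Here
$$\langle\nabla z_a,\nabla z'_{a'}\rangle=W_a\nabla h^{\ell-1}(\nabla h'^{\ell-1})^\top W_{a'}^\top,$$
and the two rows are conditionally independent. By Lemma 1(iii), its $L^p$ norm is at most $Cn^{-1}\cdot\sqrt nL\cdot n\sqrt L$. Hence $|S_{aa'}|\le CL^3$. There are at most $n^2L$ such terms.

*Different layers.* By symmetry take $\ell<\ell'$. Let $I$ consist of all layers and let $k=L$. Put $\Lambda(q)=W_{a'}J'^{\,\ell'-1}_\ell q$. The chain rule gives $\langle\nabla z_a,\nabla z'_{a'}\rangle=\Lambda(q_a)$. Thus $S_{aa'}=\mathbb E^a\,U(e_i,q_a,q_a)$ for the invariant form
$$U(e,q_1,q_2)=\mathbb E^{a,a'}\big[p_{aa'}\chi\chi'rr'\langle b^\ell,e\rangle\,b'_{a'}\,\Lambda(q_1)\Lambda(q_2)\mid\mathcal F_\ell\big].$$

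To bound its norm, fix unit vectors $e,q_1,q_2$ and condition first on $\mathcal F_{\ell'}$. The form
$$T(v',v)=\mathbb E\big[\chi\chi'rr'\langle b'^{\ell'},v'\rangle\langle b^{\ell'},v\rangle\mid\mathcal F_{\ell'}\big]$$
is invariant on layer $\ell'$, and
$$\|T\|_{\rm op}\le\frac Cn\,\chi_{\ell'}\chi'_{\ell'}\Big(1+\frac{|h^{\ell'}|}{\sqrt n}\Big)\Big(1+\frac{|h'^{\ell'}|}{\sqrt n}\Big).$$
The integrand of $U$ becomes $p_{aa'}\,T(e_{i'},J_\ell^{\ell'}e)\,\Lambda(q_1)\Lambda(q_2)$.

Apply (5) in layer $\ell'$. Given $\mathcal F_\ell$, each of
$$|Pe_{i'}|\,|J_\ell^{\ell'}e|,\qquad (J_\ell^{\ell'}e)_{i'},\qquad\Lambda(q_1),\qquad\Lambda(q_2)$$
has $L^p$ norm at most $C/\sqrt n$, by Lemmas 1 and 2(iii). Conditional Hölder's inequality now gives, uniformly in $e,q_1,q_2$,
$$|U(e,q_1,q_2)|\le Cn^{-5/2}\,\chi_\ell\chi_\ell'\Big(1+\frac{\sqrt n}{|h^\ell|}\Big)\Big(1+\frac{\sqrt n}{|h'^\ell|}\Big).$$
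By (6) and Lemma 1(ii), $|S_{aa'}|\le CL^{5/2}/\sqrt n\le CL^2$. There are at most $n^2L^2$ such terms. ∎

Together with (4), this proves $\mathbb E|H|\le CnL^2$.

### A.4 Sensitivity of the Gradient to Weight Noise

The angle between $h\neq0$ and any $\tilde h$ is at most $\pi|h-\tilde h|/|h|$. Lemma 1(ii) therefore gives
$$\|\angle(h^\ell,\tilde h)\|_{3/2}\le C\|h^\ell-\tilde h\|_2/\sqrt n+e^{-cn}.\tag{7}$$

**Lemma 6.** *Let $\kappa$ and $s/n$ be sufficiently small, let $s\ge2$ and $n\ge n_0(\kappa)$, and put $t=\kappa s^{-3/2}$. Consider two networks of depth $s$ that share an input of length $\sqrt n$ and an output layer. Let their hidden weights be $W$ and $\widetilde W=W\cos t+\Xi\sin t$, where $\Xi$ is an independent copy of $W$. Then $\|f-\tilde f\|_2\le C/s$, and the input gradients $b,\tilde b$ satisfy, for every $q$,*
$$\mathbb E\langle b-\tilde b,q\rangle^2\ge\frac\kappa n\Big(c|q^\perp|^2-C\kappa^{1/6}|q|^2\Big).$$
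*The constants do not depend on $\kappa$.*

*Proof.* Regard each pair of layers as the single Gaussian matrix $[W\ \Xi]$ acting on $(h^\ell,0)$ and $(\tilde h^\ell\cos t,\tilde h^\ell\sin t)$. The angle $\phi_\ell$ between these vectors satisfies $\cos\phi_\ell=\cos t\cos\theta_\ell$, where now $\theta_\ell=\angle(h^\ell,\tilde h^\ell)$.

*Upper bound on the angles.* By Lemma 2(i), each layer adds at most $t^2n$ to $\mathbb E|h^\ell-\tilde h^\ell|^2$. This proves the bound on $f-\tilde f$. By (7) it also gives $\|\phi_\ell\|_{3/2}\le C\kappa/s$.

*Lower bound on the angles.* Let $\bar\chi_\ell$ indicate that both networks are regular up to layer $\ell$, and set $\alpha_\ell=1/\|\bar\chi_\ell/\sin\phi_\ell\|_2$. For $\ell\ge1$,
$$\frac{\bar\chi_\ell}{\sin^2\phi_\ell}=G\Big(\frac{\bar\chi_\ell}{\sin^2\theta_\ell}\Big),\qquad G(X)=\frac X{\cos^2t+X\sin^2t}.$$
The function $G$ is increasing and concave. Jensen's inequality and Lemma 2(ii) give
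$$\alpha_{\ell+1}^2\ge\sin^2t+\cos^2t\,\Big(\frac{\alpha_\ell}{1+C/n+C\alpha_\ell}\Big)^2.$$
The right side increases with $\alpha_\ell$. At $\alpha_\ell^2=\ell t^2/2$, it is at least
$$\ell t^2/2+\sin^2t-Ct^2(\kappa+s/n)\ge(\ell+1)t^2/2.$$
By induction, $\alpha_\ell^2\ge\ell t^2/2$. Hence $\mathbb E[\bar\chi_\ell/\phi_\ell]\le2s/\kappa$ for $\ell\ge s/2$.

*Propagation of $q$.* Let $|q|=1$, and let $q_\ell,\tilde q_\ell$ be its images under the two Jacobians. Put $\delta_\ell=\mathbb E|q_\ell-\tilde q_\ell|^2$, and lift the vectors to $v_\ell=(q_\ell,0)$ and $\tilde v_\ell=(\tilde q_\ell\cos t,\tilde q_\ell\sin t)$. Lemma 2(i) gives
$$\delta_{\ell+1}=\delta_\ell+O(t^2)+\mathbb E[v_\ell^\top M\tilde v_\ell].$$
Since $\|M\|_{\rm op}\le C\phi_\ell$, we get $\delta_\ell\le C\kappa$ and $\|v_\ell-\tilde v_\ell\|_2\le C\sqrt\kappa$. Interpolating with the bounded $L^8$ norm gives $\|v_\ell-\tilde v_\ell\|_4\le C\kappa^{1/6}$.

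Write $v_\ell^\top M\tilde v_\ell=v_\ell^\top Mv_\ell-v_\ell^\top M(v_\ell-\tilde v_\ell)$. The lower bound on $M$ and Hölder's inequality with exponents $(3/2,12,4)$ yield
$$\delta_{\ell+1}-\delta_\ell\ge c\,\mathbb E\big[\phi_\ell|q_\ell^\perp|^2\big]-C\kappa^{7/6}/s.$$
By (1), each layer multiplies $\mathbb E|q_\ell^\perp|$ by at least $1-C/n$, and does not increase $\mathbb E|q_\ell^\perp|^2$. Hence $\mathbb E[\bar\chi_\ell|q_\ell^\perp|]\ge c|q^\perp|$. For $\ell\ge s/2$, Cauchy–Schwarz gives
$$\mathbb E\big[\phi_\ell|q_\ell^\perp|^2\big]\ge\frac{(\mathbb E\,\bar\chi_\ell|q_\ell^\perp|)^2}{\mathbb E[\bar\chi_\ell/\phi_\ell]}\ge\frac{c\kappa}s|q^\perp|^2.$$
Sum over $\ell<s$ and use $\mathbb E\langle b-\tilde b,q\rangle^2=2\delta_s/n$. ∎

Return to the full network. Fix $x_0\in\operatorname{supp}\mu$ and small constants $\kappa,\epsilon$, and set
$$s=\lfloor\epsilon L\rfloor,\qquad m=L-s,\qquad1\le k\le s,\qquad j=m-2k,\qquad I=(j,j+k].$$
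Let $A=\nabla_Ih^m(x_0)$. Let $\widetilde W$ be obtained by perturbing only layers $m+1,\dots,L$ as in Lemma 6.

**Proposition 7.** *There are $\kappa,\epsilon,c>0$ such that, for large $L$ and all $1\le k\le s$,*
$$\mathbb E\big|A\big(\nabla_IR(W)-\nabla_IR(\widetilde W)\big)\big|\ge c\,nk^{3/2}.$$

*Proof.* Negating $W^{L+1}$ preserves $A$ and $\int\Psi(f)\,d\mu$, and negates $\int yf\,d\mu$. By the triangle inequality, we may therefore assume $y=0$.

Write $f(x)=w_x\hat f_x$, where $w_x=|h^j(x)|/\sqrt n$. Hats denote the network above layer $j$, applied to the vector of length $\sqrt n$ in the direction of $h^j(x)$. Abbreviate the subscript $x_0$ by $0$, and define
$$\beta=\int w_x\Psi'(w_x\hat f_0)\,d\mu(x).$$
We show that $\nabla_IR$ is close to $\beta\,\nabla_I\hat f_0$, and then apply Lemma 6 at the single input $x_0$. All constants in Steps 1–3 are independent of $k$ and of sufficiently small $\epsilon$.

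*Step 1: reduction to one input.* Condition on $\mathcal F_j$, take $x'=x_0$, and put $\vartheta=\theta_j+1/L$. Lemma 2(i) gives $\mathbb E|\hat h^\ell-\hat h'^\ell|^2\le n\theta_j^2$ for $\ell\ge j$. Hence $\|\hat f_x-\hat f_0\|_2\le C\vartheta$. By (7), the angles in these layers have $L^{3/2}$ norm at most $C\vartheta$.

Let $\xi$ be an independent copy of the weights in $I$, and put $q^\ell=\nabla_I\hat h^\ell\,\xi$. Then $\|q^\ell\|_p\le C\sqrt{nk}$, and
$$q^{\ell+1}=D^{\ell+1}\big(W^{\ell+1}q^\ell+\mathbf 1_{\ell+1\in I}\,\xi^{\ell+1}\hat h^\ell\big).$$
Apply Lemma 2(i), using the matrix $[W^{\ell+1}\ \xi^{\ell+1}]$ when $\ell+1\in I$. Each of the at most $3s$ layers adds at most $Cnk\vartheta$ to $\mathbb E|q^\ell-q'^\ell|^2$. Averaging over $\xi$ and the output layer gives
$$\mathbb E|\nabla_I\hat f_x-\nabla_I\hat f_0|^2=\mathbb E|q^L-q'^L|^2\le Cnks\vartheta.$$

Since $\Psi'$ is odd and $1$-Lipschitz,
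$$|\nabla_IR-\beta\nabla_I\hat f_0|\le\int w_x^2\Big(|\hat f_x-\hat f_0||\nabla_I\hat f_x|+|\hat f_0||\nabla_I\hat f_x-\nabla_I\hat f_0|\Big)d\mu.$$
The conditional $L^p$ norm of $\|A\|_{\rm op}$ is at most $Cw_0\sqrt nk$. Apply conditional Hölder's inequality, and then average over $\mathcal F_j$ using $\mathbb E\vartheta\le C/L$ from Lemma 3. This yields
$$\mathbb E|A(\nabla_IR-\beta\nabla_I\hat f_0)|\le Cnk^{3/2}\int\mathbb E\big[w_0w_x^2\sqrt{s\vartheta}\,\big]d\mu\le C\sqrt\epsilon\,nk^{3/2}.\tag{8}$$
The same bound holds at $\widetilde W$.

*Step 2: the size of $\Theta=\hat A\hat A^\top$, where $\hat A=\nabla_I\hat h^m(x_0)$.* For two vectors passing through the same masked layer, the Bernoulli description of the mask gives
$$\mathbb E\langle q_+,q'_+\rangle^2\ge\langle q,q'\rangle^2+\tfrac2n|q|^2|q'|^2,\qquad\mathbb E|q_+|^2|q_+'|^2\ge|q|^2|q'|^2.$$
The matrix $A_0=\nabla_I\hat h^{j+k}(x_0)$ has $\mathbb E|A_0|^2=n^2k/2$. Propagate each pair of its columns through the $k$ layers up to $m$, and sum over pairs. This gives
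$$\mathbb E|\Theta|^2\ge\frac{2k}n\,\mathbb E|A_0|^4\ge\frac{n^3k^3}2.$$
Lemma 1(iii) gives
$$\|\Theta\|_p\le C(nk)^{3/2},\qquad\mathbb E\|\Theta\|_{\rm op}^2\le Cn^2k^4\le C\epsilon\,n^3k^3.$$

*Step 3: the main term.* Let $b=\partial\hat f_0/\partial\hat h^m$, and let tildes denote values at $\widetilde W$. Then
$$A\big(\beta\nabla_I\hat f_0-\tilde\beta\nabla_I\tilde{\hat f}_0\big)=w_0\beta\,\Theta(b-\tilde b)+w_0(\beta-\tilde\beta)\,\Theta\tilde b.\tag{9}$$
Lemma 1(i) gives $\|\Theta b\|_p+\|\Theta\tilde b\|_p\le Cnk^{3/2}$. By the first claim of Lemma 6, the last term of (9) has mean length at most $Cnk^{3/2}/s$.

Apply the second claim of Lemma 6 to each column of $\Theta$, conditionally on $\mathcal F_m$. We have
$$\sum_i|(\Theta e_i)^\perp|^2\ge|\Theta|^2-\|\Theta\|_{\rm op}^2.$$
By Step 2, we can therefore fix $\kappa$ so that $\mathbb E|\Theta(b-\tilde b)|^2\ge cn^2k^3$ for all small $\epsilon$. The Paley–Zygmund inequality gives $c_1>0$ with
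$$\mathbb P\big(|\Theta(b-\tilde b)|\ge c_1nk^{3/2}\big)\ge c_1.$$

By Lemma 1(ii), each of the events $\{w_x\le v\}$ and $\{|\hat f_0|\le v\}$ has probability at most $Cv+e^{-cn}$. The integrand of $\beta$ has constant sign. Applying Markov's inequality to $\mu\{x:w_x\le v\}$, we find that
$$w_0|\beta|\ge v^2\Psi'(v^2)/2$$
outside an event of probability $C(v+e^{-cn})$. Choose $v$ to make this probability less than $c_1/2$. The first term on the right of (9) then has mean length at least $c_2nk^{3/2}$.

Combining this with (8), the expectation in the proposition is at least $(c_2-C\sqrt\epsilon-C/s)\,nk^{3/2}$. Fix $\epsilon$ small and then take $L$ large. ∎

### A.5 Completion of the Proof of Theorem 1

Let $B=A$ on the event
$$|A|\le C_1n\sqrt k,\qquad\|A\|_{\rm op}\le C_1\sqrt n\,k,\tag{10}$$
and let $B=0$ otherwise. Extend both matrices by zero columns to layers $2,\dots,L$. The vector in Proposition 7 has $L^2$ norm $O(nk^{3/2})$, and (10) fails with probability $O(1/C_1)$. For large $C_1$, the proposition therefore remains true with $B$ in place of $A$.

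Let $W_u=W\cos u+\Xi\sin u$ on the perturbed layers. Then $(B,W_u)$ has the law of $(B,W)$. The velocity $dW_u/du$ is independent of this pair, and its entries on those layers are independent $\mathcal N(0,2/n)$. So for smooth $F$,
$$\mathbb E\big|B\big(\nabla F(\widetilde W)-\nabla F(W)\big)\big|\le t\sqrt{2/n}\ \mathbb E|B(\nabla^2F)_\circ|.$$
Apply this to mollifications of $R$, restricted to a rotation-invariant ball $|W|^2+|\Xi|^2\le\rho^2$. Remove the mollification and then let $\rho\to\infty$. By Lemma 4, the inequality holds for $R$ with $\bar H+K$ in place of $\nabla^2F$, up to an exponentially small error from $\nu$.

Now $t^{-1}\ge cL^{3/2}$, while $\mathbb E|B\bar H_\circ|\le Cn^{3/2}kL$. For large $L$ we conclude, uniformly in $1\le k\le s$, that
$$\mathbb E|BK_\circ|\ge c\,(nkL)^{3/2}.\tag{11}$$

**Proof of (b).** Take $k=s$. Proposition 5 and (10) give $\|BK_\circ\|_2\le Cn^{3/2}L^3$, which matches (11). By Paley–Zygmund, $|BK_\circ|\ge cn^{3/2}L^3$ with probability at least $c$.

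By (4), $\mathbb E|B(H-K)_\circ|\le Cn^{3/2}L^2$. So the same conclusion holds for $|BH_\circ|$, with smaller $c$. Both lower bounds in (b) now follow from
$$|BH_\circ|\le C\sqrt n\,L\,|H_\circ|,\qquad|BH_\circ|\le Cn\sqrt L\,\|H_\circ\|_{\rm op}.$$

**Proof of (c).** Write $K_\circ=K_+-K_-$, where $K_\pm\succeq0$ and $K_+K_-=0$. Then
$$|BK_\circ|^2\le\|K\|_{\rm op}\operatorname{tr}\big(A(K_++K_-)A^\top\big).$$
Cauchy–Schwarz, (11) and Proposition 5 give
$$\mathbb E\operatorname{tr}\big(A(K_++K_-)A^\top\big)\ge c\,n^2k^3L.\tag{12}$$

We next show that the signed trace is much smaller. By (2),
$$\mathbb E\operatorname{tr}(AK_\circ A^\top)=\sum_a\int\mathbb E^a\big[p_a\chi\,r\,b_a\,|A\nabla_Iz_a|^2\big]d\mu.$$
Consider the term with $a=(\ell,i)$.

- If $\ell\le j$, then $\nabla_Iz_a=0$ and the term vanishes.
- If $\ell>m$, negate column $i$ of $W^{\ell+1}$. Since $h^\ell_i(x)=0$, this negates $b_a$ and preserves every other factor. So the term vanishes.
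- If $j<\ell\le m$, take $x'=x_0$, so that $A\nabla_Iz_a=J'^{\,m}_\ell q_a$. The integrand is $\mathbb E^aU(e_i,q_a,q_a)$ for the invariant form
$$U(e,q_1,q_2)=\mathbb E^a\big[p_a\chi r\langle b^\ell,e\rangle\langle J'^{\,m}_\ell q_1,J'^{\,m}_\ell q_2\rangle\mid\mathcal F_\ell\big].$$
By Lemma 1, its norm is $O(n^{-1/2})$ in $L^2$. By (6), the term is $O(n^{3/2}k^{5/2})$.

There are $2nk$ terms of the last kind, so
$$\big|\mathbb E\operatorname{tr}\big(A(K_+-K_-)A^\top\big)\big|\le Cn^2k^3\sqrt{nk}.\tag{13}$$

Now use $n\le\tau L$. Choose $k=\lfloor\epsilon'L\rfloor$, with a constant $\epsilon'\le\epsilon$ so small that the right side of (13) is at most half that of (12). For either sign,
$$\mathbb E\big[|A|^2\,\|K_\pm\|_{\rm op}\big]\ge\mathbb E\operatorname{tr}(AK_\pm A^\top)\ge c\,n^2k^3L.$$
Put $X=|A|^2/(n^2k)$ and $Z=\|K_\pm\|_{\rm op}/(nL)^{3/2}$. Since $k\asymp L\asymp n$, we have $\mathbb E[XZ]\ge c$. Lemma 1 and Proposition 5 give $\|X\|_4+\|Z\|_2\le C$. Hence, for every $v>0$,
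$$c\le Cv+C\,\mathbb P(Z>v)^{1/4}.$$
Taking $v$ small shows that $\|K_\pm\|_{\rm op}\ge c(nL)^{3/2}$ with probability at least $c$. By (4), Markov's inequality and Weyl's inequality, these bounds pass to the extreme eigenvalues of $H_\circ$. Interlacing passes them to $H$. ∎
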